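# Infinitely differentiable McCormick relaxations with arbitrarily small loss and optimal derivative bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Differentiable variants of McCormick's relaxations are obtained by weakening the nonsmooth relaxations. This article determines, up to constant factors and in the worst case, how much weakening is needed. The multivariate relaxations of Tsoukalas and Mitsos are approximated to any accuracy by $\mathscr C^\infty$ relaxations that remain inclusion monotonic and stay within the natural interval bounds. The composed operations may be any locally Lipschitz functions, supplied with suitable relaxations and slope bounds; envelopes always qualify. Suppose that the operations have locally Lipschitz gradients, and that envelopes and exact slope bounds are used. Then, on a box of width $w$, the loss is $O(\varepsilon w^2)$ and the $k$th derivatives are $O(\varepsilon^{1-k}w^{2-k})$ for every $k\ge2$, where $\varepsilon>0$ is freely chosen. The constants depend only on $k$, the expression being relaxed, and an enclosing box. In particular, the Hessians stay bounded as the box shrinks. These orders are optimal, and $\mathscr C^\infty$ cannot be replaced by real-analytic. Sums, products and univariate functions are treated in closed form, with an operation count independent of the accuracy. Other multivariate operations require an integral.

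**Keywords** Global optimization · McCormick relaxations · Convex smoothing · Inclusion monotonicity

**Mathematics Subject Classification** 90C26 · 65G40 · 26B25

## 1 Introduction

Spatial branch-and-bound methods bound a nonconvex function on a box by minimizing a convex underestimator. McCormick's method [11] builds this underestimator one operation at a time, and the multivariate composition rule of Tsoukalas and Mitsos [18] extends and tightens the method. The resulting relaxations are cheap to evaluate and improve as the box shrinks. For smooth operations, their error is quadratic in the width of the box [4, 14]. The constant in this estimate also matters, since it governs how many boxes accumulate near a minimizer [19]. These relaxations are, however, generally nonsmooth.

Khan and Barton [8, Theorem 2] showed that $\mathscr C^1$ or $\mathscr C^2$ relaxations can retain these qualitative properties. Their theorem covers sums, products and univariate functions. It requires the supplied univariate relaxations to be $\mathscr C^1$ or $\mathscr C^2$ themselves, with a further condition at their extremizers in the $\mathscr C^2$ case. They left the multivariate rule as an open problem.

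Khan, Watson and Barton [9, 10] subsequently gave a continuously differentiable variant in the multivariate framework, and higher finite orders of differentiability are available for particular operations [9, 20]. In that line of work, the bilinear envelope is replaced by a smooth function of fixed shape, rescaled to the box. On a square of side $w$, this costs a fixed multiple of $w^2$, which is the order of the relaxation error itself. The earlier scheme of [8] has an adjustable parameter, but its smoothness degenerates on small boxes.

*Example 1* Let $f(z)=z_1z_2$, and let $\phi$ be the $\mathscr C^2$ convex relaxation of [8] on $[1,1+w]^2$, with the parameter $a_p$ of that article fixed. The last step of its product rule has the form $\phi=1+\delta\mu_2((\eta-1)/\delta)$. Here $\delta>0$, $\eta$ is a $\mathscr C^2$ underestimator of $f$, and $\mu_2$ and $\mu_2'$ vanish on $(-\infty,0]$. Hence $\phi(1,1)=1$ and $\nabla\phi(1,1)=0$.

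Second-order convergence provides $K>0$ with $f-\phi\le Kw^2$ for small $w$. With $s:=Kw^2\le w$, it follows that $\phi(1+s,1+s)\ge1+s$. Taylor's theorem then gives $\max\|\nabla^2\phi\|\ge 1/(Kw^2)$.

This article constructs smooth relaxations that avoid both the fixed loss and the growth of the Hessian. For factorable functions whose operations are supplied with the data of Definition 1, the results are as follows.

- The multivariate McCormick relaxations admit $\mathscr C^\infty$ approximations of any accuracy that are inclusion monotonic and respect the interval bounds (Theorem 1). No differentiability is required of the operations or of their relaxations.
- If the slope bounds of the operations shrink linearly with the box, then a loss of $O(\varepsilon w^2)$ is achieved with Hessians of size $O(1/\varepsilon)$, uniformly over the sub-boxes of a given box, however small or thin (Corollary 1).
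- The trade-off between loss and the $k$th derivative is optimal in order for every $k\ge2$. Real-analytic relaxations that respect the interval bounds cannot in general have small loss (Theorem 2).

Every function covered by [8, Theorem 2] is covered here, and the conclusions of that theorem hold for the new relaxations under weaker hypotheses (Proposition 1 and Corollary 2).

Several ingredients are borrowed. The one-sided smooth maximum, and the splitting of a univariate relaxation into monotone parts, come from [8]; see also [2] for smooth maxima. Smoothing by convolution is classical, and the lattice operator of Section 3.3 is a version of Schoenberg's shape-preserving spline approximation [5]. The reciprocal relation between accuracy and curvature is well known for a single convex function [15, 16]. The difficulty here is to attain this relation for all boxes at once, while preserving monotonicity in the box and the interval bounds. To this end, the linear part of definite sign is removed from each operation before smoothing, in the spirit of the mean-value form [12]. For products, a representation by four affine functions is used, each of which is monotone in the box.

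Other relaxation methods serve different purposes. The $\alpha$BB relaxations [1] are as smooth as the relaxed function, but may fall below its interval bounds. Superposition relaxations [21] can be tighter than McCormick's, but need not be convex.

Section 2 fixes the setting. Section 3 smooths a single operation, and Section 4 states the main theorem and establishes its optimality. Section 5 discusses cost and gives examples. The remaining proofs are collected in the appendices.

## 2 Background and preliminaries

### 2.1 Boxes and slopes

A *box* is a set $\boldsymbol x=[\underline x,\overline x]\subset\mathbb R^m$ with $\underline x\le\overline x$. Its width $\operatorname{wid}\boldsymbol x$ is the length of its longest side, and $|\boldsymbol x|:=\max_{\xi\in\boldsymbol x}\|\xi\|_\infty$. The boxes contained in a set $U$ form the collection $\mathbb IU$. A box-valued map is *inclusion monotonic* if it preserves inclusions.

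The norm $\|D^k\phi\|$ is the Euclidean operator norm of the $k$th derivative. Write $s^\pm:=\max\{\pm s,0\}$, and let $\operatorname{mid}$ denote the median of three numbers. For $t,a,b\in\mathbb R^m$, put
$$\lambda(t;a,b):=\sum_{i=1}^m(t_i^+a_i-t_i^-b_i).$$
This is linear in $(a,b)$, and equals $\min_{\xi\in[a,b]}t\cdot\xi$ when $a\le b$.

A function $v$ on $\boldsymbol x$ *has slopes in* a box $\boldsymbol g$ if $v(\xi+se_i)-v(\xi)\in s\boldsymbol g_i$ whenever $s\ge0$ and $\xi,\xi+se_i\in\boldsymbol x$.

### 2.2 Intrinsic and factorable functions

**Definition 1** A continuous function $u$ on an open set $U\subset\mathbb R^m$ is an *intrinsic function* if the following data are supplied for each $\boldsymbol x\in\mathbb IU$.

1. An interval $\tilde{\boldsymbol u}(\boldsymbol x)$ containing $u(\boldsymbol x)$. The map $\tilde{\boldsymbol u}$ is inclusion monotonic, and for each $\boldsymbol q\in\mathbb IU$ there is $C$ such that $\operatorname{wid}\tilde{\boldsymbol u}(\boldsymbol x)\le C\operatorname{wid}\boldsymbol x$ on $\mathbb I\boldsymbol q$.
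2. A convex function $u^{\rm cv}(\boldsymbol x,\cdot)\le u$ and a concave function $u^{\rm cc}(\boldsymbol x,\cdot)\ge u$ on $\boldsymbol x$, both with values in $\tilde{\boldsymbol u}(\boldsymbol x)$. Passing to a sub-box neither decreases $u^{\rm cv}$ nor increases $u^{\rm cc}$.
3. A box $\boldsymbol g(\boldsymbol x)$ in which both of these functions have slopes. The map $\boldsymbol g$ is inclusion monotonic.

If $u$ is intrinsic, then so is $-u$, with the negated data. The next two assumptions apply only where they are invoked.

**Assumption 1** *For each $\boldsymbol q\in\mathbb IU$ there is $C$ such that $\operatorname{wid}\boldsymbol g(\boldsymbol x)\le C\operatorname{wid}\boldsymbol x$ for all $\boldsymbol x\in\mathbb I\boldsymbol q$.*

**Assumption 2** *For each $\boldsymbol q\in\mathbb IU$ there is $C$ such that $u^{\rm cc}(\boldsymbol x,\cdot)-u^{\rm cv}(\boldsymbol x,\cdot)\le C(\operatorname{wid}\boldsymbol x)^2$ on $\boldsymbol x$, for all $\boldsymbol x\in\mathbb I\boldsymbol q$.*

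Assumption 2 is the convergence assumption of [8]. The following result, proved in Appendix A, shows that these requirements are mild.

**Proposition 1**

(a) *Any locally Lipschitz function $u$ is intrinsic when supplied with its exact range, its convex and concave envelopes, and the smallest box $\boldsymbol g(\boldsymbol x)$ containing its Clarke generalized gradients on $\boldsymbol x$. If $u$ has a locally Lipschitz gradient, then Assumptions 1 and 2 hold for these data.*

(b) *Any univariate intrinsic function in the sense of [8, Definition 3] satisfies Definition 1 after an explicit tightening of its relaxations. If the original relaxations satisfy Assumption 2, then the new data satisfy Assumptions 1 and 2.*

Affine functions and the product are always given the data in (a). For the product, $\boldsymbol g(\boldsymbol x)=\boldsymbol x_2\times\boldsymbol x_1$.

**Definition 2** A function $f:B\subset\mathbb R^n\to\mathbb R$ is *factorable* if $f=f_J$, where $f_j(z)=z_j$ for $j\le n$, and each later $f_j$ is an intrinsic function $u_j$ of earlier factors. For $\boldsymbol x\in\mathbb IB$, successive application of the maps $\tilde{\boldsymbol u}_j$ gives a box $\boldsymbol y_j(\boldsymbol x)$ for the arguments of $u_j$, and finally the *natural interval extension* $\tilde{\boldsymbol f}(\boldsymbol x)$. Each $\boldsymbol y_j(\boldsymbol x)$ is required to lie in the domain of $u_j$. Define
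$$d_f(\boldsymbol x):=\max_{j>n}\operatorname{wid}\boldsymbol g_j(\boldsymbol y_j(\boldsymbol x)).$$

Vector-valued functions are treated componentwise. By induction, each $\boldsymbol y_j$ is inclusion monotonic, and $\operatorname{wid}\boldsymbol y_j(\boldsymbol x)\le C\operatorname{wid}\boldsymbol x$ on each $\mathbb I\boldsymbol q$. Thus $d_f\le d_f(\boldsymbol q)$ on $\mathbb I\boldsymbol q$. If every $u_j$ satisfies Assumption 1, then also $d_f(\boldsymbol x)\le C\operatorname{wid}\boldsymbol x$ there.

### 2.3 McCormick objects and convergence

The generalized McCormick framework [17] is used in the form given in [8]. A *proper McCormick object* is a pair of boxes $\mathscr X=(\boldsymbol x,[a,b])$ with $[a,b]\subset\boldsymbol x$. Inclusion of objects means inclusion of both components.

**Definition 3** A *relaxation function* for $f$ is a map
$$\mathscr F(\mathscr X)=\big(\tilde{\boldsymbol f}(\boldsymbol x),\,[\underline f(\boldsymbol x,a,b),\overline f(\boldsymbol x,a,b)]\big)$$
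from proper objects with $\boldsymbol x\in\mathbb IB$ to proper objects, such that:

- $\underline f$ is convex and $\overline f$ is concave in $(a,b)$;
- $\mathscr F$ preserves inclusions;
- both components equal $\{f(z)\}$ when $\boldsymbol x=\{z\}$.

It is *$(1,2)$-convergent* if for each $\boldsymbol q\in\mathbb IB$ there is $C$ such that $\overline f-\underline f\le C(\operatorname{wid}[a,b]+(\operatorname{wid}\boldsymbol x)^2)$ whenever $\boldsymbol x\subset\boldsymbol q$.

The associated relaxations are $\phi_{\boldsymbol x}(z):=\underline f(\boldsymbol x,z,z)$ and $\psi_{\boldsymbol x}(z):=\overline f(\boldsymbol x,z,z)$. They are convex and concave respectively, lie in $\tilde{\boldsymbol f}(\boldsymbol x)$, and satisfy $\phi_{\boldsymbol x}\le f\le\psi_{\boldsymbol x}$ on $\boldsymbol x$.

**Definition 4 (adapted from [18])** For an intrinsic function $u$ and $[a,b]\subset\boldsymbol x$, let
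$$V_u(\boldsymbol x;a,b):=\min_{\xi\in[a,b]}u^{\rm cv}(\boldsymbol x,\xi).$$
The *multivariate McCormick extension* $\mathscr F^0$ of $f$ starts from $(\underline f_j,\overline f_j):=(a_j,b_j)$ for $j\le n$. For $j>n$, let $a^{(j)}$ and $b^{(j)}$ list the lower and upper endpoints already computed for the arguments of $u_j$, and set
$$\underline f_j:=V_{u_j}(\boldsymbol y_j(\boldsymbol x);a^{(j)},b^{(j)}),\qquad \overline f_j:=-V_{-u_j}(\boldsymbol y_j(\boldsymbol x);a^{(j)},b^{(j)}).\tag{1}$$

Quantities belonging to $\mathscr F^0$ carry the superscript $0$. By induction, $[\underline f^0_j,\overline f^0_j]$ lies within the interval bounds of $f_j$, and contains $f_j(z)$ for every $z\in[a,b]$.

## 3 Smoothing constructions

Throughout this section, $u$ is an intrinsic function of $m$ variables, $V:=V_u$, and $d:=\operatorname{wid}\boldsymbol g(\boldsymbol x)$. A function of $(a,b)\in\mathbb R^{2m}$ is called *monotone convex* if it is convex, nondecreasing in each $a_i$, and nonincreasing in each $b_i$.

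**Definition 5** A *smoothed rule* for $u$ is a family of functions $S(\boldsymbol x,p;\cdot,\cdot):\mathbb R^{2m}\to\mathbb R$, indexed by $\boldsymbol x\in\mathbb IU$ and $p>0$, with the following properties. The constants $c_k$ depend only on $k$ and $m$.

- **(S1)** $S(\boldsymbol x,p;\cdot,\cdot)$ is $\mathscr C^\infty$ and monotone convex.
- **(S2)** If $[a,b]\subset\boldsymbol x$, then $\max\{\min\tilde{\boldsymbol u}(\boldsymbol x),\,V-c_0pd\}\le S\le V$.
- **(S3)** If $[a,b]\subset\boldsymbol x'\subset\boldsymbol x$ and $0<p'\le p$, then $S(\boldsymbol x,p;a,b)\le S(\boldsymbol x',p';a,b)$.
- **(S4)** On $\mathbb R^{2m}$, $\|DS\|\le c_1|\boldsymbol g(\boldsymbol x)|$, and $\|D^kS\|\le c_k\,d\,p^{1-k}$ for each $k\ge2$.

For affine $u$, the function $S:=u(0)+\lambda(\nabla u;a,b)$ is a smoothed rule.

### 3.1 Smoothing the maximum

Define $\mu(y):=(y-1)^+$ for $y\notin(0,2)$, and
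$$\mu(1+s):=\tau\log(1+e^{s/\tau}),\qquad\tau:=\tfrac1{10}(1-s^2),\qquad |s|<1.$$
Appendix B shows that $\mu$ is convex and $\mathscr C^\infty$. Consequently $0\le\mu'\le1$ and $(y-1)^+\le\mu(y)\le y^+$. Moreover, $\mu''$ is a smooth probability density supported in $[0,2]$.

As in [8], put
$$\gamma(z,y,\delta):=y+\delta\mu\big((z-y)/\delta\big)\quad\text{for }\delta>0,\qquad\gamma(z,y,0):=\max\{z,y\}.$$

**Lemma 1** *The function $\gamma$ is convex and nondecreasing in $(z,y)$, is nonincreasing in $\delta$, and satisfies $\max\{z-\delta,y\}\le\gamma(z,y,\delta)\le\max\{z,y\}$.*

*Proof* Let $\delta>0$ and $s:=(z-y)/\delta$. Convexity and the two bounds follow from those of $\mu$. The partial derivatives in $z$ and $y$ are $\mu'(s)$ and $1-\mu'(s)$. The partial derivative in $\delta$ is $\mu(s)-s\mu'(s)\le\mu(0)=0$. The upper bound covers the comparison with $\delta=0$. ∎

### 3.2 Smoothing a general operation

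Enlarging $[a,b]$ decreases $V$, so an average over enlargements is a valid relaxation. However, enlargement by $p$ can cost a multiple of $p|\boldsymbol g(\boldsymbol x)|$, whereas (S2) allows only a multiple of $pd$. A linear part is therefore removed first. Define
$$t_i:=\operatorname{mid}\big(0,\underline g_i(\boldsymbol x),\overline g_i(\boldsymbol x)\big),\qquad v(\xi):=u^{\rm cv}(\boldsymbol x,\xi)-t\cdot\xi .$$
The convex function $v$ has slopes in $[-d,d]^m$. It is nondecreasing in $\xi_i$ if $t_i>0$, and nonincreasing in $\xi_i$ if $t_i<0$. For $\alpha,\beta\in\mathbb R^m$, let
$$W(\alpha,\beta):=\min_{\xi\in\boldsymbol x}\Big\{v(\xi)+d\sum_{i=1}^m\big[(\alpha_i-\xi_i)^++(\xi_i-\beta_i)^+\big]\Big\},$$
$$Q(\boldsymbol x;a,b;\alpha,\beta):=\lambda(t;a,b)+W(\alpha,\beta).$$

The function $W$ is a partial minimum of a jointly convex function. It is monotone convex, and is $d$-Lipschitz in each coordinate. If $\boldsymbol x\cap[\alpha,\beta]\ne\emptyset$, then projecting $\xi$ onto this intersection increases $v$ by at most the penalty term. Hence, in this case,
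$$W(\alpha,\beta)=\min\{v(\xi):\xi\in\boldsymbol x\cap[\alpha,\beta]\}.\tag{2}$$

**Lemma 2** *Suppose that $[a,b]\subset\boldsymbol x\cap[\alpha,\beta]$.*

(a) *$\min\tilde{\boldsymbol u}(\boldsymbol x)\le Q\le V$, and $V-Q\le d(\|a-\alpha\|_1+\|\beta-b\|_1)$.*

(b) *If $[a,b]\subset\boldsymbol x'\subset\boldsymbol x$, then $Q(\boldsymbol x;a,b;\alpha,\beta)\le Q(\boldsymbol x';a,b;\alpha,\beta)$.*

*Proof* By the monotonicity of $v$, a minimizer $\xi$ in (2) may be chosen with $\xi_i\le a_i$ whenever $t_i>0$, and $\xi_i\ge b_i$ whenever $t_i<0$. For this minimizer,
$$e\cdot\xi\le\lambda(e;a,b)\quad\text{whenever each nonzero }e_i\text{ has the same sign as }t_i.\tag{3}$$

(a) Taking $e=t$ gives $Q\ge u^{\rm cv}(\boldsymbol x,\xi)\ge\min\tilde{\boldsymbol u}(\boldsymbol x)$. When $(\alpha,\beta)=(a,b)$, the point $\xi$ lies in $[a,b]$, and so $Q\ge V$. In that case $Q\le V$ as well, because a sum of two minima is at most the minimum of the sum. Thus $V=\lambda(t;a,b)+W(a,b)$. The remaining claims follow from the monotonicity and the Lipschitz bound of $W$.

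(b) Let $t'$ and $\xi'$ be the corresponding quantities for $\boldsymbol x'$, and put $e:=t'-t$. Since $\boldsymbol g(\boldsymbol x')\subset\boldsymbol g(\boldsymbol x)$, we have $t_i'\ge t_i$ if $t_i>0$, and $t_i'\le t_i$ if $t_i<0$. Hence each nonzero $e_i$ has the sign of $t'_i$, and $e_it_i\ge0$. The latter implies that $\lambda(t';a,b)=\lambda(t;a,b)+\lambda(e;a,b)$. Therefore
$$\begin{aligned}Q(\boldsymbol x';a,b;\alpha,\beta)&=\lambda(t';a,b)+u^{\rm cv}(\boldsymbol x',\xi')-t'\cdot\xi'\\&\ge\big[\lambda(t;a,b)+v(\xi')\big]+\big[\lambda(e;a,b)-e\cdot\xi'\big].\end{aligned}$$
The first bracket is at least $Q(\boldsymbol x;a,b;\alpha,\beta)$, by (2). The second is nonnegative, by (3) applied to $\boldsymbol x'$. ∎

**Proposition 2** *Every intrinsic function has the smoothed rule*
$$S(\boldsymbol x,p;a,b):=\lambda(t;a,b)+\int_{[0,2]^{2m}}W(a-p\sigma,\,b+p\sigma')\prod_{i=1}^m\mu''(\sigma_i)\mu''(\sigma_i')\,d\sigma\,d\sigma'.\tag{4}$$

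*Proof* The integral is a convolution of $W$ with a smooth, compactly supported probability density at scale $p$. This gives (S1).

The weak first partial derivatives of $W$ are bounded by $d$. Placing one derivative on $W$ and $k-1$ on the density bounds the $k$th derivative of the integral by $c_kdp^{1-k}$. Since $\|t\|_\infty\le|\boldsymbol g(\boldsymbol x)|$ and $d\le2|\boldsymbol g(\boldsymbol x)|$, (S4) follows.

For $[a,b]\subset\boldsymbol x$, $S$ is an average of values of $Q$, so Lemma 2(a) gives (S2) with $c_0=4m$. Decreasing $p$ does not decrease the integrand, since $W$ is monotone. Lemma 2(b) then gives (S3). ∎

### 3.3 Smoothing univariate functions

When $m=1$, the integral can be replaced by a short sum. Let
$$N(s):=\mu(s)-2\mu(s-1)+\mu(s-2),\qquad (T_h\omega)(a):=\sum_{j\in\mathbb Z}\omega(jh)\,N(a/h-j-4).$$
The function $N$ is nonnegative and vanishes outside $(0,4)$, and $\sum_jN(s-j)=1$ by telescoping. Thus $(T_h\omega)(a)$ is a convex combination of at most four values $\omega(\alpha)$ with $4h<a-\alpha<8h$. The weights depend only on $a$ and $h$.

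**Lemma 3** *Let $\omega:\mathbb R\to\mathbb R$ be convex, nondecreasing and $d$-Lipschitz. Then $T_h\omega$ is $\mathscr C^\infty$, convex and nondecreasing, and $|(T_h\omega)^{(k)}|\le c_kdh^{1-k}$ for $k\ge1$. Moreover, $T_{2h}\omega\le T_h\omega$.*

*Proof* Put $\omega_j:=\omega(jh)$, $s:=a/h-4$, and $M(s):=\mu'(s)-\mu'(s-1)$. The function $M$ is nonnegative and supported in $[0,3]$. Summation by parts gives
$$h(T_h\omega)'(a)=\sum_j(\omega_j-\omega_{j-1})M(s-j)\ge0,$$
$$h^2(T_h\omega)''(a)=\sum_j(\omega_j-2\omega_{j-1}+\omega_{j-2})\mu''(s-j)\ge0.$$
The derivative bounds follow by differentiating the first identity, since $|\omega_j-\omega_{j-1}|\le dh$. Finally, $(T_{2h}\omega)(a)\le\omega(a-8h)\le(T_h\omega)(a)$. ∎

Write $\boldsymbol x=[l,r]$, and let $\zeta$ minimize $v$ on $\boldsymbol x$. One may take $\zeta=l$ if $t>0$, $\zeta=r$ if $t<0$, and any minimizer of $u^{\rm cv}(\boldsymbol x,\cdot)$ if $t=0$. Define
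$$\omega_+(s):=v(\operatorname{mid}(\zeta,s,r))+d(s-r)^+,\qquad\omega_-(s):=v(\operatorname{mid}(l,-s,\zeta))+d(l+s)^+.$$

**Proposition 3** *Let $h$ be the largest integer power of $2$ not exceeding $p$. A univariate intrinsic function has the smoothed rule*
$$S(\boldsymbol x,p;a,b):=\lambda(t;a,b)+(T_h\omega_+)(a)+(T_h\omega_-)(-b)-v(\zeta).\tag{5}$$

*Proof* The function $\omega_+$ is constant up to $\zeta$, equals $v$ on $[\zeta,r]$, and has slope $d$ beyond $r$. It is therefore convex, nondecreasing and $d$-Lipschitz. The same holds for $\omega_-$, by reflection. Since $h>p/2$, Lemma 3 gives (S1) and (S4).

Suppose that $\boldsymbol x\cap[\alpha,\beta]\neq\emptyset$. Considering the cases $\zeta<\alpha$, $\alpha\le\zeta\le\beta$ and $\beta<\zeta$ in (2) shows that
$$W(\alpha,\beta)=\omega_+(\alpha)+\omega_-(-\beta)-v(\zeta).$$
Hence, for $[a,b]\subset\boldsymbol x$, $S$ is a convex combination of values $Q(\boldsymbol x;a,b;\alpha,\beta)$ with $a-\alpha$ and $\beta-b$ in $(4h,8h)$. Lemma 2(a) gives (S2) with $c_0=16$.

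For (S3), first replace $p$ by $p'$. This halves $h$ a finite number of times, and so does not decrease $S$, by Lemma 3. Next replace $\boldsymbol x$ by $\boldsymbol x'$. The points $(\alpha,\beta)$ and their weights do not depend on the box, so Lemma 2(b) applies to each term. ∎

### 3.4 Smoothing multiplication

Let $u(\xi)=\xi_1\xi_2$ and $\boldsymbol x=[l_1,r_1]\times[l_2,r_2]$, so that $d=\operatorname{wid}\boldsymbol x$. The convex envelope of $u$ is $\max\{\ell_0,\ell_1\}$, where
$$\ell_0(\xi):=\xi_1\xi_2-(\xi_1-l_1)(\xi_2-l_2),\qquad\ell_1(\xi):=\xi_1\xi_2-(r_1-\xi_1)(r_2-\xi_2)$$
are affine. For $\theta\in[0,1]$, put
$$\ell_\theta:=(1-\theta)\ell_0+\theta\ell_1,\qquad A_\theta(a,b):=\ell_\theta(0)+\lambda(\nabla\ell_\theta;a,b).$$
Observe that $\nabla\ell_\theta=(l_2+\theta(r_2-l_2),\,l_1+\theta(r_1-l_1))$, and that $A_\theta(a,b)=\min_{[a,b]}\ell_\theta$ when $a\le b$. For $i\in\{1,2\}$, define
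$$\theta_i:=\begin{cases}0,&l_i\ge0,\\ -l_i/(r_i-l_i),&l_i<0<r_i,\\ 1,&l_i<0\text{ and }r_i\le0.\end{cases}$$

Closed forms for $V$ are known [13, 18]. The following one is useful because each of its pieces is monotone in the box, and one piece respects the interval bound by itself.

**Lemma 4** *For $[a,b]\subset\boldsymbol x$,*
$$V=\max\{A_0,A_1,A_{\theta_1},A_{\theta_2}\},\qquad A_{\theta_2}\ge\min_{\boldsymbol x}u.$$
*If $[a,b]\subset\boldsymbol x'\subset\boldsymbol x$, then none of these four quantities decreases when $\boldsymbol x$ is replaced by $\boldsymbol x'$, with $\theta_1$ and $\theta_2$ recomputed.*

*Proof* The minimax theorem gives $V=\min_{\xi\in[a,b]}\max_\theta\ell_\theta(\xi)=\max_\theta A_\theta$. The map $\theta\mapsto A_\theta$ is continuous and piecewise affine. Its breakpoints occur only where a component of $\nabla\ell_\theta$ changes sign, that is, at $\theta_1$ or $\theta_2$. This proves the first formula.

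By their defining expressions, $\ell_0$ and $\ell_1$ do not decrease on $\boldsymbol x'$ when the box shrinks to $\boldsymbol x'$. By symmetry, it remains to treat $\ell_{\theta_2}$.

Let $\kappa(\eta):=\min\{l_1\eta,r_1\eta\}$, and let $s$ be an affine function agreeing with $\kappa$ at $l_2$ and $r_2$. Since $\kappa$ is concave, $s\le\kappa$ on $[l_2,r_2]$. We claim that
$$\ell_{\theta_2}(\xi)\ge s(\xi_2)\ \text{ on }\boldsymbol x,\quad\text{with equality if }l_2<0<r_2.\tag{6}$$
There are three cases.

- If $l_2\ge0$, then $s(\xi_2)=l_1\xi_2$ and $\ell_0(\xi)=l_1\xi_2+l_2(\xi_1-l_1)$.
- If $l_2<0$ and $r_2\le0$, then $s(\xi_2)=r_1\xi_2$ and $\ell_1(\xi)=r_1\xi_2+r_2(\xi_1-r_1)$.
- If $l_2<0<r_2$, then $\ell_{\theta_2}$ does not depend on $\xi_1$. Like every $\ell_\theta$, it takes the value $l_1r_2=\kappa(r_2)$ at $(l_1,r_2)$, and the value $r_1l_2=\kappa(l_2)$ at $(r_1,l_2)$.

This proves (6). In particular, $\ell_{\theta_2}\ge\min\{\kappa(l_2),\kappa(r_2)\}=\min_{\boldsymbol x}u$.

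Let primes refer to $\boldsymbol x'$. At the endpoints of $\boldsymbol x'_2$ we have $s'=\kappa'\ge\kappa\ge s$, and so $s'\ge s$ on $\boldsymbol x_2'$. If $l_2<0<r_2$, then (6) gives $\ell'_{\theta_2'}\ge s'\ge s=\ell_{\theta_2}$ on $\boldsymbol x'$. Otherwise $\theta_2\in\{0,1\}$, and either $\theta'_2=\theta_2$ or $\boldsymbol x_2'=\{0\}$. In the latter case $\ell'_0=\ell'_1$ on $\boldsymbol x'$. In both cases, the monotonicity of $\ell_0$ and $\ell_1$ applies. ∎

**Proposition 4** *With $\delta:=p\operatorname{wid}\boldsymbol x$, the product has the smoothed rule*
$$S(\boldsymbol x,p;a,b):=\gamma\Big(A_1,\ \gamma\big(A_0,\ \gamma(A_{\theta_1},A_{\theta_2},\delta),\ \delta\big),\ \delta\Big).\tag{7}$$

*Proof* Lemmas 1 and 4 give $\max\{A_{\theta_2},V-3\delta\}\le S\le V$, which implies (S2). They also give (S3). If $d=0$, then all of the $A_\theta$ coincide, and (S1) and (S4) are immediate. Assume that $d>0$. Each $A_\theta$ is affine and monotone convex, so (S1) follows from Lemma 1.

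Let $E_0:=A_{\theta_2}$, and let $E_1,E_2,E_3=S$ be the successive values of $\gamma$ in (7). Each $\nabla E_i$ is a convex combination of the vectors $\nabla A_\theta$. These vectors have norm at most $2|\boldsymbol g(\boldsymbol x)|$, and differ from one another by at most $2d$.

Suppose inductively that $\|D^kE_{i-1}\|\le c_kdp^{1-k}$ for all $k\ge2$. Write
$$E_i=E_{i-1}+pd\,(\mu\circ R),\qquad R:=(A_\theta-E_{i-1})/(pd),$$
for the appropriate $\theta$. Then $\|D^kR\|\le c'_kp^{-k}$ for every $k\ge1$. All derivatives of $\mu$ of positive order are bounded, so the chain rule gives $\|D^k(\mu\circ R)\|\le c''_kp^{-k}$. Thus $E_i$ obeys the same bounds as $E_{i-1}$, with larger constants. This proves (S4). ∎

Since $-\xi_1\xi_2=(-\xi_1)\xi_2$, a smoothed rule for $-u$ is obtained by applying (7) on $(-\boldsymbol x_1)\times\boldsymbol x_2$, with $(a_1,b_1)$ replaced by $(-b_1,-a_1)$.

## 4 Main results

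**Definition 6** A *gauge* is a function $p:\mathbb IB\to[0,\infty)$ that is positive on boxes of positive width, and satisfies $p(\boldsymbol x')\le p(\boldsymbol x)$ whenever $\boldsymbol x'\subset\boldsymbol x$.

The *smooth McCormick extension* $\mathscr F^p$ of a factorable function is obtained from (1) by replacing each $V_{\pm u_j}$ with a smoothed rule for $\pm u_j$, evaluated with the parameter $p(\boldsymbol x)$. Affine functions use their exact rule, other univariate functions use (5), products use (7), and all remaining operations use (4). On boxes of zero width, $\mathscr F^p:=\mathscr F^0$.

**Theorem 1** *Let $f:B\subset\mathbb R^n\to\mathbb R$ be factorable, and let $p$ be a gauge.*

(a) *$\mathscr F^p$ is a well-defined relaxation function for $f$, and $\mathscr F^0(\mathscr X)\subset\mathscr F^p(\mathscr X)$ for every proper $\mathscr X$.*

(b) *For each $\boldsymbol x\in\mathbb IB$ of positive width, $\underline f^p(\boldsymbol x,\cdot,\cdot)$ and $-\overline f^p(\boldsymbol x,\cdot,\cdot)$ are convex and $\mathscr C^\infty$ on all of $\mathbb R^{2n}$. Hence $\phi^p_{\boldsymbol x}$ and $-\psi^p_{\boldsymbol x}$ are convex and $\mathscr C^\infty$ on $\mathbb R^n$.*

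(c) *For each $\boldsymbol q\in\mathbb IB$ there are constants $C_0,C_2,C_3,\dots$, depending only on $\boldsymbol q$ and the factored representation of $f$, such that for every $\boldsymbol x\in\mathbb I\boldsymbol q$ of positive width,*
$$0\le\underline f^0-\underline f^p\le C_0\,d_f(\boldsymbol x)\,p(\boldsymbol x)\qquad\text{whenever }[a,b]\subset\boldsymbol x,\tag{8}$$
$$\|D^k\underline f^p\|\le C_k\,d_f(\boldsymbol x)\,p(\boldsymbol x)^{1-k}\qquad\text{on }\mathbb R^{2n},\text{ for each }k\ge2.\tag{9}$$
*The same bounds hold for $-\overline f$, for $\phi_{\boldsymbol x}$ and for $-\psi_{\boldsymbol x}$.*

(d) *If every $u_j$ is a sum, a product or a univariate function, then $\mathscr F^p$ is evaluated in $O(J)$ operations, independently of $\boldsymbol x$ and $p$. Here elementary functions, integer parts, and evaluations of the gauge and of the supplied data count as single operations. As in [8], the data include extremizers of the univariate relaxations.*

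*Proof* Parts (a) and (b) are Lemma 5, and part (c) combines Lemmas 6 and 7; these appear in Appendix C. For (d), rule (5) uses at most nine values of $u^{\rm cv}$ and a bounded number of values of $\mu$. Rule (7) uses four affine functions and three values of $\mu$. ∎

In the following corollaries, $w:=\operatorname{wid}\boldsymbol x$, and $\boldsymbol x$ ranges over the sub-boxes of positive width of a fixed $\boldsymbol q\in\mathbb IB$. The constants do not depend on $\boldsymbol x$ or $\varepsilon$. The statements about $\phi$ apply equally to $-\psi$.

**Corollary 1** *Suppose that every $u_j$ satisfies Assumption 1, and let $p(\boldsymbol x):=\varepsilon w$ with $\varepsilon>0$. Then*
$$0\le\phi^0_{\boldsymbol x}-\phi^p_{\boldsymbol x}\le C_0'\,\varepsilon w^2\ \text{ on }\boldsymbol x,\qquad\|D^k\phi^p_{\boldsymbol x}\|\le C_k'\,\varepsilon^{1-k}w^{2-k}\ \text{ on }\mathbb R^n\quad(k\ge2).$$
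*In particular, $\|\nabla^2\phi^p_{\boldsymbol x}\|\le C'_2/\varepsilon$. If every $u_j$ also satisfies Assumption 2, then $\mathscr F^p$ is $(1,2)$-convergent.*

*Proof* Substitute $d_f(\boldsymbol x)\le Cw$ into (8) and (9). Under Assumption 2, $\mathscr F^0$ is $(1,2)$-convergent by Lemma 8, and (8) adds only $O(w^2)$ to its width. ∎

**Corollary 2** *Let $f$ be any factorable function, and let $p(\boldsymbol x):=\varepsilon w^r$ with $\varepsilon,r>0$. Then $0\le\phi^0_{\boldsymbol x}-\phi^p_{\boldsymbol x}\le C\varepsilon w^r$ on $\boldsymbol x$. Thus $\phi^p$ inherits every pointwise convergence order of $\phi^0$ up to $r$. If $r\ge2$ and every $u_j$ satisfies Assumption 2, then $\mathscr F^p$ is $(1,2)$-convergent.*

*Proof* Use $d_f(\boldsymbol x)\le d_f(\boldsymbol q)$ in (8), and apply Lemma 8. ∎

### 4.1 Optimality

The lower bounds below apply to any smoothing method, whether or not it follows the factored representation.

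**Theorem 2** *Let $k\ge2$, $w>0$, and $0<\varepsilon\le2^{-k-1}/k$.*

(a) *Let $f(z)=z_1z_2$ and $\boldsymbol x=[0,w]^2$. If $\chi$ is $\mathscr C^k$ near $\boldsymbol x$ and $|\chi-\phi^0_{\boldsymbol x}|\le\varepsilon w^2$ on $\boldsymbol x$, then*
$$\max_{\boldsymbol x}\|D^k\chi\|\ge2^{-k^2}\varepsilon^{1-k}w^{2-k}.$$

(b) *Let $\boldsymbol x=[-w/2,w/2]$ and $p=\varepsilon w$. If $\chi$ is $\mathscr C^k$ near $\boldsymbol x$ and differs from $z\mapsto|z|$ by at most $p$ on $\boldsymbol x$, then $\max_{\boldsymbol x}|\chi^{(k)}|\ge2^{-k^2}p^{1-k}$.*

(c) *In the setting of (a), let $\chi\le f$ be convex on $\boldsymbol x$, bounded below by the interval bound $0$, and real-analytic in the interior of $\boldsymbol x$. Then $\sup_{\boldsymbol x}(\phi^0_{\boldsymbol x}-\chi)\ge w^2$.*

*Proof* (a) Here $\phi^0_{\boldsymbol x}(z)=w(z_1+z_2-w)^+$. On the diagonal $z_1=z_2=(w+s)/2$, with $|s|\le w$, this equals $ws^+$. Put $h:=2^{k+1}\varepsilon w\le w/k$.

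The $k$th finite difference of $ws^+$ on the nodes $-(k-1)h,\dots,0,h$ equals $wh$. The corresponding difference of $\chi$ is therefore at least $wh-2^k\varepsilon w^2=wh/2$. It also equals $h^k$ times a $k$th derivative of $\chi$ in the direction $(\frac12,\frac12)$ at some point of the diagonal. Hence $\max\|D^k\chi\|\ge wh^{1-k}/2$, which is the claimed bound.

(b) Use the same nodes with $h:=2^kp\le w/(2k)$. The $k$th difference of $|z|$ is $2h$, so that of $\chi$ is at least $h$. Thus $\max|\chi^{(k)}|\ge h^{1-k}\ge2^{-k^2}p^{1-k}$.

(c) Since $0\le\chi\le f$, $\chi$ vanishes at $(0,0)$, $(w,0)$ and $(0,w)$. By convexity and nonnegativity, it vanishes on the triangle that these points span. By analyticity, it vanishes throughout the interior of $\boldsymbol x$. Meanwhile, $\phi^0_{\boldsymbol x}(z)\to w^2$ as $z\to(w,w)$. ∎

In (a), $d_f(\boldsymbol x)=w$. In (b), with the data of Proposition 1(a), $\phi^0_{\boldsymbol x}(z)=|z|$ and $d_f(\boldsymbol x)=2$. The estimates (8) and (9) are thus jointly optimal in order, both for smooth and for nonsmooth operations.

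## 5 Computation and examples

### 5.1 Choosing the gauge

Under Assumption 1, the gauge $\varepsilon w$ keeps the Hessians bounded and changes the second-order error constant by $O(\varepsilon)$. The gauge $\varepsilon w^2$ instead gives a loss of $O(w^3)$, and so leaves that constant asymptotically unchanged. Theorem 2(a) shows that bounded Hessians and a loss of $o(w^2)$ cannot in general be achieved together.

### 5.2 Complexity analysis

In the setting of Theorem 1(d), the reverse mode of automatic differentiation [7] evaluates $\nabla\phi^p_{\boldsymbol x}$ in $O(J)$ operations. Differentiating (5) involves only derivatives of $N$, so no derivatives or subgradients of the supplied relaxations are needed.

The uniform Hessian bound also controls the cost of lower bounding. Let $\phi$ be convex on $\mathbb R^n$ with an $L$-Lipschitz gradient, and let $z^*$ minimize $\phi$ on $\boldsymbol x$. The accelerated projected gradient method with step $1/L$ produces points $z_i\in\boldsymbol x$ with
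$$\phi(z_i)-\phi(z^*)\le2L\|z_0-z^*\|^2/(i+1)^2;$$
see [3, Theorem 10.34].

In the setting of Corollary 1, take $z_0\in\boldsymbol x$, $L=C_2'/\varepsilon$ and $i=\lceil1/\varepsilon\rceil$. Then $\phi^p_{\boldsymbol x}(z_i)-2nC_2'\varepsilon w^2$ is a lower bound for $f$ on $\boldsymbol x$. It lies within $(C_0'+2nC_2')\varepsilon w^2$ of the nonsmooth bound $\min_{\boldsymbol x}\phi^0_{\boldsymbol x}$. The number of iterations is the same at every node of a branch-and-bound tree rooted at $\boldsymbol q$.

### 5.3 Examples

*Example 2* For the function and box of Example 1, $\theta_1=\theta_2=0$. With $p=\varepsilon w$, rule (7) gives
$$\phi^p_{\boldsymbol x}(z)=z_1+z_2-1+\varepsilon w^2\,\mu\Big(\frac{z_1+z_2-2-w}{\varepsilon w}\Big).$$
This function is at least $1$ on $\boldsymbol x$, and lies within $\varepsilon w^2$ of the convex envelope. Its Hessian has norm at most $2\varepsilon^{-1}\max\mu''$ for every $w$.

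*Example 3* Let $f(z)=|z|$, with the data of Proposition 1(a), and let $0$ be interior to $\boldsymbol x$. Then $t=\zeta=0$. Summation by parts in (5) gives
$$\phi^p_{\boldsymbol x}(z)=h\,\mu(z/h-5)+h\,\mu(-z/h-5),\qquad z\in\boldsymbol x.$$
Thus $0\le|z|-\phi^p_{\boldsymbol x}(z)\le6p$. With $p=\varepsilon w^2$, this convex relaxation converges at second order. The one in [8, Example 8] converges only at first order.

## 6 Conclusions

The multivariate McCormick relaxations can be made infinitely differentiable with arbitrarily small loss, while keeping inclusion monotonicity and the interval bounds. The resulting derivative bounds have the best possible order. Under Assumption 1, they include a Hessian bound that does not depend on the box.

The constants in Theorem 1 have not been optimized, and may grow quickly with the depth of the expression. The new relaxations need not dominate those of [8, 9] at every point, and their numerical performance has not been tested. It remains open whether (4) can be replaced, for an arbitrary multivariate operation, by a formula using a bounded number of evaluations of its relaxations.

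## Appendices

### A Data for intrinsic functions

*Proof of Proposition 1* (a) Items 1 and 2 of Definition 1 follow from local Lipschitz continuity and the definition of the envelopes. The map $\boldsymbol g$ is inclusion monotonic. By Lebourg's mean-value theorem [6, Theorem 2.3.7], each increment of $u$ along a segment equals the inner product of the displacement with a generalized gradient at some point of the segment. Thus $u$ has slopes in $\boldsymbol g:=\boldsymbol g(\boldsymbol x)$.

To show that the convex envelope also has slopes in $\boldsymbol g$, let $\xi,\xi+se_i\in\boldsymbol x$ with $s>0$. Consider any convex combination $\xi=\sum_j\pi_j\xi^j$ of points of $\boldsymbol x$, and put
$$s_j:=s\,\frac{\overline x_i-\xi_i^j}{\overline x_i-\xi_i}.$$
Then $s_j\ge0$, $\xi^j+s_je_i\in\boldsymbol x$, and $\sum_j\pi_js_j=s$. Consequently
$$u^{\rm cv}(\boldsymbol x,\xi+se_i)\le\sum_j\pi_ju(\xi^j+s_je_i)\le\sum_j\pi_ju(\xi^j)+s\overline g_i.$$
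Taking the infimum over such combinations gives $u^{\rm cv}(\boldsymbol x,\xi+se_i)-u^{\rm cv}(\boldsymbol x,\xi)\le s\overline g_i$. Moving the points of a combination representing $\xi+se_i$ towards the opposite face gives the lower bound $s\underline g_i$ in the same way. The concave envelope is handled by considering $-u$.

If $\nabla u$ is $L$-Lipschitz on $\boldsymbol q$, then $\operatorname{wid}\boldsymbol g(\boldsymbol x)\le L\sqrt m\operatorname{wid}\boldsymbol x$. Moreover, on $\boldsymbol x$, $u$ differs from its linearization at any point of $\boldsymbol x$ by at most $\frac12Lm(\operatorname{wid}\boldsymbol x)^2$. Shifting this linearization down and up bounds both envelopes, and gives Assumption 2.

(b) The data in [8, Definition 3] satisfy items 1 and 2, except that the relaxations might leave $\tilde{\boldsymbol u}(\boldsymbol x)$. Item 1 implies that $u$ is locally Lipschitz, so $\boldsymbol g$ may be chosen as in (a). On $\boldsymbol x=[l,r]$, replace $u^{\rm cv}$ by
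$$\hat u(\xi):=\max\big\{u^{\rm cv}(\boldsymbol x,\xi),\ \min\tilde{\boldsymbol u}(\boldsymbol x),\ u(l)+\underline g(\xi-l),\ u(r)+\overline g(\xi-r)\big\},$$
and treat $u^{\rm cc}$ symmetrically.

Each of the four terms is a convex underestimator of $u$ that does not decrease on a sub-box. For the third term, this follows from $u(l')\ge u(l)+\underline g(l'-l)$ and $\underline g'\ge\underline g$; the fourth term is similar. Since $\hat u=u$ at $l$ and $r$, the difference quotients of $\hat u$ from $l$ are at least $\underline g$, and those from $r$ are at most $\overline g$. By convexity, $\hat u$ has slopes in $\boldsymbol g$.

Tightening preserves Assumption 2. Applied on $[z-s,z+s]\subset\boldsymbol q$, that assumption gives $|u(z+s)-2u(z)+u(z-s)|\le C's^2$. Hence the continuous functions $z\mapsto C'z^2\pm u(z)$ are midpoint convex, and therefore convex, on $\boldsymbol q$. It follows that $u'$ exists and is Lipschitz in the interior of $\boldsymbol q$. Since $U$ is open and $\boldsymbol q$ is arbitrary, Assumption 1 holds as in (a). ∎

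### B Properties of the function μ

For $|s|<1$, we have $\mu(1+s)-s^+=\tau\log(1+e^{-|s|/\tau})$. This expression and all of its derivatives tend to $0$ as $|s|\to1$. Thus $\mu$ is $\mathscr C^\infty$.

Put $y:=s/\tau$ and $F(y):=\log(1+e^y)$. Direct differentiation gives
$$\mu''(1+s)=\frac{F''(y)}{\tau}\Big(\frac{1+s^2}{1-s^2}\Big)^2-\frac15\big(F(y)-yF'(y)\big).$$
Both $F''(y)$ and $F(y)-yF'(y)$ are even in $y$, and they satisfy
$$F''(y)\ge\tfrac14e^{-|y|},\qquad F(y)-yF'(y)\le(1+|y|)e^{-|y|}.$$
Since $|y|\le1/\tau$ and $\tau\le1/10$,
$$e^{|y|}\mu''(1+s)\ge\frac1{400\tau^3}-\frac{1+1/\tau}5=\frac{1-80(\tau^3+\tau^2)}{400\tau^3}>0.$$
Hence $\mu$ is convex.

### C Intermediate results

Each proof in this appendix proceeds by induction over the factors. Only lower endpoints are written out; upper endpoints are handled by replacing $u_j$ with $-u_j$. Let $S_j$ and $V_j$ denote the two rules for $u_j$, and abbreviate $\boldsymbol y_j(\boldsymbol x)$ as $\boldsymbol y_j$.

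#### C.1 Relaxation properties and smoothness

**Lemma 5** *Parts (a) and (b) of Theorem 1 hold.*

*Proof* Let $\operatorname{wid}\boldsymbol x>0$. Suppose that the components of $a^{(j)}$ are convex and $\mathscr C^\infty$ in $(a,b)$, and that those of $b^{(j)}$ are concave and $\mathscr C^\infty$. By (S1), $\underline f_j^p$ is then convex and $\mathscr C^\infty$. This proves (b).

Let $[a,b]\subset\boldsymbol x$. Suppose inductively that the argument box $[a^{(j)},b^{(j)}]$ of $\mathscr F^p$ lies in $\boldsymbol y_j$ and contains the argument box of $\mathscr F^0$. Then (S2) gives
$$\min\tilde{\boldsymbol u}_j(\boldsymbol y_j)\le\underline f^p_j\le V_j(\boldsymbol y_j;a^{(j)},b^{(j)})\le\underline f_j^0.$$
With the corresponding bounds on the upper endpoint, this shows that $\mathscr F^p(\mathscr X)$ is well defined, is proper, and contains $\mathscr F^0(\mathscr X)$.

Next let $\mathscr X'\subset\mathscr X$ with $\operatorname{wid}\boldsymbol x'>0$, and let primes refer to $\mathscr X'$. Then $\boldsymbol y_j'\subset\boldsymbol y_j$ and $p'\le p$. If the argument boxes are nested, then (S1) followed by (S3) gives
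$$S_j(\boldsymbol y_j,p;a^{(j)},b^{(j)})\le S_j(\boldsymbol y_j,p;a'^{(j)},b'^{(j)})\le S_j(\boldsymbol y'_j,p';a'^{(j)},b'^{(j)}).$$
Hence $\mathscr F^p(\mathscr X')\subset\mathscr F^p(\mathscr X)$.

Finally, let $\boldsymbol x'=\{z\}$. All interval bounds then have zero width, so both components of $\mathscr F^p(\mathscr X')$ equal $\{f(z)\}$. If $\mathscr X'\subset\mathscr X$, this object is contained in $\mathscr F^0(\mathscr X)$, and hence in $\mathscr F^p(\mathscr X)$. ∎

#### C.2 Loss and derivative bounds

Fix $\boldsymbol q$, and put $G:=\max_j|\boldsymbol g_j(\boldsymbol y_j(\boldsymbol q))|$. By inclusion monotonicity, $G$ bounds all of the slope boxes arising for $\boldsymbol x\subset\boldsymbol q$. Let $m$ be the largest number of arguments of any $u_j$. Write $d:=d_f(\boldsymbol x)\le2G$ and $p:=p(\boldsymbol x)$.

**Lemma 6** *The estimate (8) holds.*

*Proof* If the endpoints of two sub-boxes of $\boldsymbol y_j$ differ by at most $e$, then the corresponding values of $V_j$ differ by at most $mGe$. This follows by projecting a minimizer from either box onto the other.

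Let $e_j$ be the largest difference between corresponding endpoints of $\mathscr F^0$ and $\mathscr F^p$ among the first $j$ factors. Then $e_n=0$, and (S2) gives
$$e_j\le\max\{e_{j-1},\ mGe_{j-1}+c_0pd\}.$$
Thus $e_J\le C_0pd$. Nonnegativity in (8) follows from Lemma 5. ∎

**Lemma 7** *The estimate (9) holds.*

*Proof* The inductive claim is that each endpoint has first derivative bounded by a constant, and $k$th derivative bounded by a constant times $dp^{1-k}$ for each $k\ge2$. This is clear for $j\le n$.

Suppose that the claim holds for $\Phi:=(a^{(j)},b^{(j)})$. Since $d\le2G$, we also have $\|D^i\Phi\|\le Cp^{1-i}$ for each $i\ge1$, with $C$ depending on $i$. By (S4), $D(S_j\circ\Phi)$ is bounded. For $k\ge2$, the chain rule expresses $D^k(S_j\circ\Phi)$ as a finite sum of terms
$$D^rS_j\,\big(D^{k_1}\Phi,\dots,D^{k_r}\Phi\big),\qquad k_1+\dots+k_r=k,\quad k_i\ge1.$$
The term with $r=1$ is at most $c_1G\|D^k\Phi\|\le Cdp^{1-k}$ in norm. By (S4), each term with $r\ge2$ is at most
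$$C\,dp^{1-r}\prod_{i=1}^rp^{1-k_i}=C\,dp^{1-k}.$$
None of the constants depends on $\boldsymbol x$ or on the gauge. Restricting to $a=b=z$ multiplies the $k$th bound by at most $2^{k/2}$, which gives the claims for $\phi^p_{\boldsymbol x}$ and $\psi^p_{\boldsymbol x}$. ∎

#### C.3 Convergence order

The following fact is known in essence [14]; its short proof is included for completeness.

**Lemma 8** *If every $u_j$ satisfies Assumption 2, then $\mathscr F^0$ satisfies the $(1,2)$-convergence estimate.*

*Proof* For suitable $\xi,\xi'\in[a^{(j)},b^{(j)}]$,
$$\overline f_j^0-\underline f_j^0=u_j^{\rm cc}(\boldsymbol y_j,\xi)-u_j^{\rm cv}(\boldsymbol y_j,\xi')\le C(\operatorname{wid}\boldsymbol y_j)^2+mG\operatorname{wid}[a^{(j)},b^{(j)}].$$
Since $\operatorname{wid}\boldsymbol y_j\le C\operatorname{wid}\boldsymbol x$, the result follows by induction. ∎

## References

1. Adjiman, C.S., Dallwig, S., Floudas, C.A., Neumaier, A.: A global optimization method, αBB, for general twice-differentiable constrained NLPs – I. Comput. Chem. Eng. **22**, 1137–1158 (1998)
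2. Azagra, D.: Global and fine approximation of convex functions. Proc. Lond. Math. Soc. **107**, 799–824 (2013)
3. Beck, A.: First-Order Methods in Optimization. SIAM, Philadelphia (2017)
4. Bompadre, A., Mitsos, A.: Convergence rate of McCormick relaxations. J. Glob. Optim. **52**, 1–28 (2012)
5. de Boor, C.: A Practical Guide to Splines, revised edn. Springer, New York (2001)
6. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
7. Griewank, A., Walther, A.: Evaluating Derivatives, 2nd edn. SIAM, Philadelphia (2008)
8. Khan, K.A., Barton, P.I.: A twice-continuously differentiable version of McCormick's relaxations. Manuscript
9. Khan, K.A., Watson, H.A.J., Barton, P.I.: Differentiable McCormick relaxations. J. Glob. Optim. **67**, 687–729 (2017)
10. Khan, K.A., Wilhelm, M., Stuber, M.D., Cao, H., Watson, H.A.J., Barton, P.I.: Corrections to: Differentiable McCormick relaxations. J. Glob. Optim. **70**, 705–706 (2018)
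11. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Math. Program. **10**, 147–175 (1976)
12. Moore, R.E.: Methods and Applications of Interval Analysis. SIAM, Philadelphia (1979)
13. Najman, J., Bongartz, D., Tsoukalas, A., Mitsos, A.: Erratum to: Multivariate McCormick relaxations. J. Glob. Optim. **68**, 219–225 (2017)
14. Najman, J., Mitsos, A.: Convergence analysis of multivariate McCormick relaxations. J. Glob. Optim. **66**, 597–628 (2016)
15. Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
16. Samakhoana, T., Grimmer, B.: The optimal smoothings of sublinear functions and convex cones. arXiv:2508.06681 (2025)
17. Scott, J.K., Stuber, M.D., Barton, P.I.: Generalized McCormick relaxations. J. Glob. Optim. **51**, 569–606 (2011)
18. Tsoukalas, A., Mitsos, A.: Multivariate McCormick relaxations. J. Glob. Optim. **59**, 633–662 (2014)
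19. Wechsung, A., Schaber, S.D., Barton, P.I.: The cluster problem revisited. J. Glob. Optim. **58**, 429–438 (2014)
20. Wilhelm, M.E., Stuber, M.D.: EAGO.jl: easy advanced global optimization in Julia. Optim. Methods Softw. **37**, 425–450 (2022)
21. Zha, Y., Villanueva, M.E., Houska, B., Chachuat, B.: Relaxation via separable estimators: arithmetic and implementation. arXiv:2605.10854 (2026)
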